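\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Direct evaluation of leaked information with universal$_2$\\ privacy amplification: a proof without pinching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Hayashi's privacy amplification theorem. For a finite alphabet and a finite-dimensional quantum attacker, it bounds the information leaked after universal$_2$ hashing in terms of the conditional R\'enyi entropy of order $1+s$, $0<s\le1$. After the usual average over the hash function, we estimate one derivative by the Cauchy--Schwarz inequality and the matrix monotonicity of powers. The proof uses no pinching, data processing inequality or layer cake representation, and the eigenvalue-counting factor of the original bound does not arise. The same estimate gives the equivocation rate for positive key rates between $H(A|E)$ and $H(A)$.
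\end{abstract}

\section{Introduction}
Privacy amplification turns a partly secret random variable $A$ into a shorter and almost secret key. Universal$_2$ hash functions \cite{CW} achieve this against a classical attacker \cite{BBCM} and against an attacker who holds a quantum system $E$ \cite{Renner}. Let $I'$ be the relative entropy between the actual state and the ideal one, in which the key is uniform and independent of $E$. Extending his classical result \cite{H11}, Hayashi \cite[Theorem 1]{H12} proved that a key with $M$ values satisfies
\begin{equation}\label{original}
\rE\, I' \le \frac{v^sM^s}{s}\,e^{-sH_{1+s}(A|E)},\qquad 0<s\le1 .
\end{equation}
Here the systems are finite-dimensional, the average is over the hash function, and $v$ counts the distinct eigenvalues of the attacker's state.

Two methods of proof are known to us. Both first average over the hash function, which leaves terms of the form $\Tr W(\log(W+Y)-\log Y)$. Both then reduce these terms to a commutative problem. Hayashi does so by pinching, which costs the factor $v^s$, and returns to the given state by a data processing inequality. Cheng, Gao, Hirche, Huang and Liu \cite{CGHHL} removed $v^s$ by using the operator layer cake theorem, an operator change-of-variables theorem and the Araki--Lieb--Thirring inequality. Gour \cite{Gour} found the optimal constant in their trace inequality.

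In this paper we show that no such reduction is needed. For positive numbers, one can argue as follows:
\begin{equation}\label{scalar}
w\log\frac{w+y}{y}
=\int_0^1\frac{w^2\,dt}{(y+tw)^{s}(y+tw)^{1-s}}
\le\int_0^1\frac{w^2\,dt}{y^{s}(tw)^{1-s}}
=\frac{w^{1+s}y^{-s}}{s}.
\end{equation}
This computation remains valid for matrices under the trace. The first equality becomes an inequality by Cauchy--Schwarz, and each of the two powers is then bounded by matrix monotonicity. This proves (\ref{original}) with $1$ in place of $v^s$. That improved statement is already contained in \cite{CGHHL}; our contribution is the proof.

When the key is too long to be secret, one asks instead for the equivocation rate \cite{Wyner}. In \cite{H12} it is derived from a second privacy amplification theorem, which is stated for a second family of entropies. We obtain it from the same estimate as (\ref{original}) by rescaling $Y$.

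Section \ref{s2} fixes the notation and states the two matrix facts behind the main proof. Section \ref{s3} presents the main theorem and the resulting exponent. Section \ref{s4} compares the methods and extends ours to the sandwiched R\'enyi entropy. Section \ref{s5} deals with the equivocation rate. The main theorem is proved in Appendix \ref{a1}, which does not depend on Sections \ref{s4} and \ref{s5}. Its two variants are proved in Appendices \ref{a2} and \ref{a3}.

\section{Information quantities}\label{s2}
Let $\cA$ be a finite set and ${\cal H}_E$ a finite-dimensional Hilbert space. We consider a state
\[
\rho=\sum_{a\in\cA}|a\rangle\langle a|\otimes W_a,\qquad
W_a:=P(a)\rho_a,\qquad \rho^E:=\sum_aW_a ,
\]
where $P$ is a distribution and the $\rho_a$ are density matrices. We restrict ${\cal H}_E$ to the support of $\rho^E$, so that $\rho^E>0$. Logarithms are natural.

We write $H$ for the von Neumann entropy and $D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$ for the relative entropy. The conditional entropy and the conditional R\'enyi entropy are
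\begin{align*}
H(A|E|\rho)&:=-\sum_a\Tr W_a(\log W_a-\log\rho^E),\\
H_{1+s}(A|E|\rho)&:=-\frac1s\log\sum_a\Tr W_a^{1+s}(\rho^E)^{-s}.
\end{align*}
Both are additive under tensor products. Differentiating the last sum at $s=0$ shows that $H_{1+s}(A|E|\rho)\to H(A|E|\rho)$ as $s\to0$.

The mutual information is $I(A:E|\rho):=H(A|\rho)-H(A|E|\rho)$. As in \cite{H12}, secrecy is measured by the modified mutual information
\begin{equation}\label{Iprime}
I'(A:E|\rho):=D\Bigl(\rho\,\Big\|\,\frac{I_A}{|\cA|}\otimes\rho^E\Bigr)
=\log|\cA|-H(A|E|\rho)\ \ge\ I(A:E|\rho).
\end{equation}

We use two textbook facts \cite[Chapter V]{Bhatia}.
\begin{itemize}
\item[(M1)] The logarithm is matrix monotone and matrix concave. Thus, if a random matrix $S>0$ satisfies $\rE S\le Z$, then $\rE\log S\le\log Z$.
\item[(M2)] If $0<Y\le Z$ and $0\le r\le1$, then $Z^{-r}\le Y^{-r}$ (L\"owner--Heinz).
\end{itemize}

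A function $f:\cA\to\{1,\dots,M\}$ maps $\rho$ to the block diagonal state $\sum_i|i\rangle\langle i|\otimes\sum_{a:f(a)=i}W_a$. Hence
\begin{equation}\label{blocks}
I'(f(A):E|\rho)=\sum_a\Tr W_a\Bigl(\log S_a-\log\frac{\rho^E}{M}\Bigr),
\qquad S_a:=\sum_{a':f(a')=f(a)}W_{a'} .
\end{equation}
Since $W_a\le S_a$, the kernel of $S_a$ does not contribute, and $\Tr W_a\log S_a$ is the limit of $\Tr W_a\log(S_a+\epsilon I)$ as $\epsilon\downarrow0$. Through this limit, (M1) applies to these traces even when $S_a$ is singular. For example, $\Tr W_a\log S_a\ge\Tr W_a\log W_a$, so
\begin{equation}\label{function}
H(f(A)|E|\rho)\le H(A|E|\rho).
\end{equation}

\section{Formulation and exponential decreasing rate}\label{s3}
Alice and Bob both know $A$, while Eve holds $E$. They publicly choose a function $f_\bX:\cA\to\{1,\dots,M\}$ and take $f_\bX(A)$ as their key. The seed $\bX$, which labels the chosen function, is independent of $A$ and $E$. The ensemble $\{f_\bX\}$ is universal$_2$ if it has the following property \cite{CW}.

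\begin{condition}\label{C1}
$\Pr\{f_\bX(a)=f_\bX(a')\}\le 1/M$ whenever $a\ne a'$.
\end{condition}

A uniformly random function is an example for every $M$. In the next statement, the first two quantities refer to the joint state of the key, Eve's system and the seed.

\begin{thm}\label{th1}
For every universal$_2$ ensemble and every $s\in(0,1]$,
\begin{align}
I(f_\bX(A):E,\bX|\rho,P^\bX)&\le I'(f_\bX(A):E,\bX|\rho,P^\bX)\nonumber\\
&=\rE_\bX I'(f_\bX(A):E|\rho)
\le\frac{M^s}{s}\,e^{-sH_{1+s}(A|E|\rho)}.\label{main}
\end{align}
\end{thm}

Since $v\ge1$, this contains \cite[Theorem 1]{H12}. At least one function of the ensemble satisfies the bound given for the average.

Now take the state $\rho^{\otimes n}$, a rate $R>0$, and universal$_2$ ensembles from $\cA^n$ to $\{1,\dots,M_n\}$ with $M_n:=\lceil e^{nR}\rceil$. By additivity, Theorem \ref{th1} gives the exponent of \cite{H12}:
\begin{equation}\label{exponent}
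\liminf_{n\to\infty}\frac{-1}{n}\log\rE_\bX I'(f_\bX(A):E|\rho^{\otimes n})
\ge\sup_{0<s\le1}s\bigl(H_{1+s}(A|E|\rho)-R\bigr).
\end{equation}
The right hand side is positive when $R<H(A|E|\rho)$.

\section{Comparison with pinching and layer cake methods}\label{s4}
The averaging step (\ref{average}) of our proof is due to Hayashi \cite{H12} and is also used in \cite{CGHHL}. The methods differ in their treatment of $\Tr W(\log(W+Y)-\log Y)$.

The pinching method \cite{H12} introduces the pinching map ${\cal E}$ of $Y$ and invokes the inequality $W\le v\,{\cal E}(W)$. It applies a scalar bound to the commuting pair $({\cal E}(W),Y)$, and it removes ${\cal E}$ again by the data processing inequality for $H_{1+s}$, applied to ${\cal E}$. Our proof works with $W$ and $Y$ themselves. It needs neither of these two quoted inequalities and incurs no factor $v^s$. The facts that it does quote, concavity of the logarithm and monotonicity of the logarithm and of powers, are also used in \cite{H12}.

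The layer cake method \cite{CGHHL} differentiates along the segment $Y+tW$, as we do. It writes the derivative as an integral of spectral projections of $W-\gamma Y$, and a second representation theorem converts the resulting bound into an integral of resolvents. The Araki--Lieb--Thirring inequality then leads to the sandwiched R\'enyi entropy, and a further application of it leads to $H_{1+s}$. We use none of these three theorems. In return for them, \cite{CGHHL,Gour} obtain smaller constants and a finer R\'enyi quantity, which we do not recover.

Thus Lemma \ref{L1} below is a weaker form of \cite[Theorem 1]{CGHHL}, and parts of our proof of it have precedents. Gour \cite[Remark 4]{Gour} also integrates a bound proportional to $t^{s-1}$, which he derives from the layer cake representation. In an eigenbasis, our inequality (\ref{split}) follows from the classical comparison of the logarithmic and geometric means. Bounds on $\Tr W(g(Y+W)-g(Y))$ that do not involve $Y$ were proved for powers $g$ in \cite{Ricard} and for non-negative matrix monotone $g$ in \cite{DHLV}. What shortens the present proof is the unequal splitting in (\ref{split}), after which one factor is compared with $Y$ and the other with $tW$.

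The method also applies to the sandwiched conditional R\'enyi entropy
\[
\widetilde H_{1+s}(A|E|\rho):=-\frac1s\log\sum_a
\Tr\bigl((\rho^E)^{-\frac{s}{2(1+s)}}W_a(\rho^E)^{-\frac{s}{2(1+s)}}\bigr)^{1+s}.
\]
One more standard fact, Hansen's inequality, gives the following.

\begin{thm}\label{th2}
For every universal$_2$ ensemble and every $s\in(0,1]$, the bound (\ref{main}) holds with $\widetilde H_{1+s}$ in place of $H_{1+s}$.
\end{thm}

This is the finite-dimensional sandwiched bound of \cite{CGHHL} without their additional factor $s^s(1-s)^{1-s}\in[1/2,1]$.

\section{Equivocation rate}\label{s5}
For large $M$, the bound (\ref{main}) grows like $M^s$, although $I'$ is at most $\log M$. Rescaling one matrix in its proof gives a bound of the correct order.

\begin{thm}\label{th3}
For every universal$_2$ ensemble and every $s\in(0,1]$,
\[
\rE_\bX I'(f_\bX(A):E|\rho)\le\frac1s+\max\{0,\ \log M-H_{1+s}(A|E|\rho)\}.
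\]
\end{thm}

We use this in place of \cite[Theorems 2 and 3]{H12}, which we do not reprove. The latter has the constant $\log v+(\log2)/s$ where we have $1/s$. Either constant can be the smaller one, and neither affects the rate.

Let $M_n=\lceil e^{nR}\rceil$. Call a sequence of functions $f_n:\cA^n\to\{1,\dots,M_n\}$ admissible if $H(f_n(A)|\rho^{\otimes n})/n\to R$. The equivocation rate is
\[
{\cal R}(R|\rho):=\sup_{\{f_n\}\ \mathrm{admissible}}\ \liminf_{n\to\infty}\frac1nH(f_n(A)|E|\rho^{\otimes n}).
\]
No sequence is admissible when $R>H(A|\rho)$. We therefore state \cite[Theorem 4]{H12} with the restriction $R\le H(A|\rho)$, which is implicit there.

\begin{thm}\label{th4}
If $R>0$ and $H(A|E|\rho)\le R\le H(A|\rho)$, then ${\cal R}(R|\rho)=H(A|E|\rho)$.
\end{thm}

\begin{proof}
For $f:\cA^n\to\{1,\dots,M_n\}$, put
\[
\Delta_1(f):=nH(A|E|\rho)-H(f(A)|E|\rho^{\otimes n}),\qquad
\Delta_2(f):=\log M_n-H(f(A)|\rho^{\otimes n}).
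\]
Clearly $\Delta_2\ge0$. By (\ref{function}) we have $\Delta_1\ge0$, which gives ${\cal R}(R|\rho)\le H(A|E|\rho)$.

For the other direction, take universal$_2$ ensembles and apply Theorem \ref{th3} twice, once to $\rho^{\otimes n}$ and once with $E$ discarded. Letting $n\to\infty$ and then $s\to0$, we find
\begin{align*}
\limsup_{n\to\infty}\tfrac1n\rE_\bX\Delta_1(f_\bX)&\le H(A|E|\rho)-R+\max\{0,R-H(A|E|\rho)\}=0,\\
\limsup_{n\to\infty}\tfrac1n\rE_\bX\Delta_2(f_\bX)&\le\max\{0,R-H(A|\rho)\}=0 .
\end{align*}
So there are functions $f_n$ with $\Delta_1(f_n)+\Delta_2(f_n)=o(n)$. Both terms are non-negative, hence the sequence is admissible and attains $H(A|E|\rho)$.
\end{proof}

\section{Conclusion}
We have proved the privacy amplification theorem of \cite{H12} for all $0<s\le1$, without the factor $v^s$, by carrying out the scalar computation (\ref{scalar}) under the trace. Non-commutativity is handled by one Cauchy--Schwarz inequality and by matrix monotonicity. The exponential decreasing rate and the equivocation rate both follow from this one estimate.

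\appendix

\section{Proof of Theorem \ref{th1}}\label{a1}
We begin with the matrix form of (\ref{scalar}).

\begin{lem}\label{L1}
For matrices $W\ge0$ and $Y>0$ and for $s\in(0,1]$,
\[
\Tr W\bigl(\log(W+Y)-\log Y\bigr)\le\frac1s\Tr W^{1+s}Y^{-s}.
\]
\end{lem}

\begin{proof}
Let $\lambda>0$ be the least eigenvalue of $Y$. For $t\in[0,1]$ and $u\ge0$, put $Z:=Y+tW$ and $G:=(Z+uI)^{-1}$. Then $\log Z=\int_0^\infty\bigl((1+u)^{-1}I-G\bigr)du$ and $dG/dt=-GWG$. We may differentiate under the integral because $\|G\|\le(\lambda+u)^{-1}$.

The matrix $T:=Z^{-s/2}WGZ^{s/2}$ is similar to $WG$, so the Cauchy--Schwarz inequality gives $\Tr(WG)^2=\Tr T^2\le\Tr TT^\dagger$. Since $G$ commutes with $Z$ and $\int_0^\infty G^2du=Z^{-1}$, we get
\begin{equation}\label{split}
\frac{d}{dt}\Tr W\log Z=\int_0^\infty\Tr(WG)^2\,du
\le\int_0^\infty\Tr Z^{-s}WZ^{s}G^2W\,du
=\Tr Z^{-s}\,WZ^{s-1}W .
\end{equation}
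Now apply (M2) to $Z\ge Y$ and to $Z\ge tW+\lambda I$. For $t>0$, this gives
\[
Z^{-s}\le Y^{-s},\qquad
WZ^{s-1}W\le W(tW+\lambda I)^{s-1}W\le t^{s-1}W^{1+s}.
\]
The trace of a product of two non-negative matrices is monotone in each of them. Hence (\ref{split}) is at most $t^{s-1}\Tr W^{1+s}Y^{-s}$. Integration over $0<t\le1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The first relation in (\ref{main}) is an instance of (\ref{Iprime}). The second holds because the actual and ideal states are both block diagonal in $\bX$, with the same weights $P^\bX$.

For the third, put $Y:=\rho^E/M$. By Condition \ref{C1}, the matrices $S_a$ of (\ref{blocks}) satisfy
\[
\rE_\bX S_a\le W_a+\frac1M\sum_{a'\ne a}W_{a'}\le W_a+Y .
\]
Therefore (\ref{blocks}) and (M1) give
\begin{equation}\label{average}
\rE_\bX I'(f_\bX(A):E|\rho)\le\sum_a\Tr W_a\bigl(\log(W_a+Y)-\log Y\bigr).
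\end{equation}
By Lemma \ref{L1}, the right hand side is at most
\[
\frac1s\sum_a\Tr W_a^{1+s}Y^{-s}=\frac{M^s}{s}\,e^{-sH_{1+s}(A|E|\rho)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{a2}
Hansen's inequality \cite{Hansen} states that $C^\dagger B^sC\le(C^\dagger BC)^s$ for $B\ge0$, $\|C\|\le1$ and $0<s\le1$. Keep the notation of the proof of Lemma \ref{L1}, with $t>0$, and put
\[
r:=\frac{s}{1+s},\qquad K:=W^{1/2}Z^{-r}W^{1/2},\qquad
B:=Z^{1-r},\qquad C:=t^{1/2}Z^{-1/2}W^{1/2}.
\]
We have $B^s=Z^r$, and $\|C\|\le1$ because $tW\le Z$. Hansen's inequality therefore reads $W^{1/2}Z^{r-1}W^{1/2}\le t^{s-1}K^s$. Using (\ref{split}) with $r$ in place of $s$, we obtain
\[
\frac{d}{dt}\Tr W\log Z\le\Tr K\,W^{1/2}Z^{r-1}W^{1/2}
\le t^{s-1}\Tr K^{1+s}
\le t^{s-1}\Tr\bigl(Y^{-r/2}WY^{-r/2}\bigr)^{1+s}.
\]
For the last step, (M2) gives $K\le W^{1/2}Y^{-r}W^{1/2}$. The larger matrix has larger ordered eigenvalues, and these are the eigenvalues of $Y^{-r/2}WY^{-r/2}$. Now integrate over $t$ and insert the result into (\ref{average}). With $Y=\rho^E/M$, the power of $M$ is $M^{r(1+s)}=M^s$, as required. \qed

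\section{Proof of Theorem \ref{th3}}\label{a3}
Let $Y=\rho^E/M$ and $c\ge1$. By (M1),
\[
\log(W_a+Y)-\log Y\le(\log c)I+\log(W_a+cY)-\log(cY).
\]
Insert this into (\ref{average}) and apply Lemma \ref{L1} to $W_a$ and $cY$. Since $\sum_a\Tr W_a=1$,
\[
\rE_\bX I'(f_\bX(A):E|\rho)\le\log c+\frac1s\Bigl(\frac{M}{c}\,e^{-H_{1+s}(A|E|\rho)}\Bigr)^s .
\]
The choice $c=\max\{1,Me^{-H_{1+s}(A|E|\rho)}\}$ proves the theorem. \qed

\end{document}
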